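\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\VNP}{\mathsf{VNP}}
\newcommand{\NP}{\mathsf{NP}}

\title{Subtraction-Free Circuits for All Well-Conditioned Explicit Polynomials from Small Bounded Circuits for the Permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}

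\begin{document}
\maketitle

\begin{abstract}
A subtraction-free circuit uses only addition, multiplication and division. It is an open problem to prove a superpolynomial lower bound in this model for any explicit polynomial with non-negative coefficients. We show that this problem is equivalent to a lower bound for the permanent against circuits that may subtract. If the permanent has circuits of polynomial size and formal degree with constants in $[-1,1]$, then \emph{every} explicit polynomial with non-negative coefficients has subtraction-free circuits of polynomial size, and conversely. The same hypothesis gives such circuits for every explicit polynomial with coefficients of both signs that is positive on the positive orthant and loses only polynomially many bits to cancellation there. In polynomial degree this last condition is necessary, so under the hypothesis it characterizes polynomial subtraction-free complexity. All circuits are non-uniform.
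\end{abstract}

\section{Introduction}
The determinant is computed by Gaussian elimination, while the permanent is \#P-hard and complete for Valiant's class $\VNP$ \cite{Val79a,Val79b}. Laddha and Pittu \cite{LP25} recently studied what remains of Gaussian elimination when its one minus sign is changed to a plus. Their \emph{permanent process} uses only additions, multiplications and divisions, and it returns an upper bound on the permanent of a non-negative matrix. The bound can be far from the truth. It is natural to ask what such sign-free processes can compute exactly.

The general model is the \emph{subtraction-free circuit} of Fomin, Grigoriev and Koshevoy \cite{FGK16}. Without division it is the monotone circuit, for which exponential lower bounds are classical \cite{Val80,JS82}. Division makes the model exponentially stronger. It gives small circuits for spanning tree polynomials \cite{FGK16} and, more generally, for basis polynomials of regular matroids \cite{HKL25}.

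Lower bounds have been much harder to obtain. The exponential lower bound of \cite{FGK16} comes from the quadratic $(1-x)^2+\theta x$ with $\theta$ doubly exponentially small, and so it relies on nearly complete cancellation. For explicit polynomials with non-negative coefficients, Hrube\v{s} and Yehudayoff \cite{HY21} proved lower bounds for subtraction-free formulas and left circuits as an open problem. One might hope to solve it by choosing a polynomial with a complicated Newton polytope, such as the Hamiltonian cycle or clique polynomial. These polynomials are not monotone projections of small permanents \cite{Gro17}.

We show that no choice of polynomial makes the problem easier than a lower bound for the permanent in a model with subtraction. Our results are as follows.

\paragraph{A Characterization of Subtraction-Free Complexity.}
We first fix the class of polynomials and a measure of cancellation.

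\begin{definition}[Explicit Polynomial]
A family of integer polynomials in $\poly(n)$ variables is \emph{explicit} if its exponents and coefficients have $\poly(n)$ bits, and the coefficient of a given monomial is computed by Boolean circuits of polynomial size with \#P oracle gates.
\end{definition}

The permanent, hafnian, Hamiltonian cycle and clique polynomials are explicit. The degree of an explicit polynomial may be exponential.

\begin{definition}[Condition Number]
For a polynomial $f=\sum_\alpha c_\alpha x^\alpha$ that is positive on the open positive orthant, let
\[
\kappa(f)=\sup_{x>0}\ \frac{\sum_\alpha |c_\alpha|\,x^\alpha}{f(x)}.
\]
Otherwise let $\kappa(f)=\infty$. A family is \emph{well-conditioned} if $\kappa(f_n)\le 2^{\poly(n)}$.
\end{definition}

A non-zero polynomial with non-negative coefficients has $\kappa=1$. A \emph{bounded circuit} has gates $+,-,\times$ and real constants in $[-1,1]$. It is \emph{small} if its size and formal degree are polynomial. We refer to the following statement as (H):
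\begin{center}
\emph{The permanent has small bounded circuits.}
\end{center}
Statement (H) follows from $\VP^0=\VNP^0$, the collapse of the constant-free Valiant classes (see \cite{Koi04}), and it implies $\VP=\VNP$ over $\RR$.

\begin{theorem}[Eliminating Subtraction]\label{thm:main}
If \textup{(H)} holds, then every well-conditioned explicit family has subtraction-free circuits of polynomial size.
\end{theorem}

The conditioning assumption cannot be weakened in polynomial degree.

\begin{proposition}\label{prop:converse}
If a polynomial $f$ of degree $d\ge1$ has a subtraction-free circuit of size $s$, then $\log\kappa(f)=O(s^2d^3)$. If the permanent has subtraction-free circuits of polynomial size, then \textup{(H)} holds.
\end{proposition}

Thus, under (H), an explicit family of polynomial degree has polynomial subtraction-free complexity if and only if it is well-conditioned. See Sections \ref{sec:orthant} and \ref{sec:converse} for the proofs.

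\paragraph{A Barrier for Every Explicit Polynomial.}
Since the permanent is explicit and has non-negative coefficients, the two results combine as follows.

\begin{corollary}\label{cor:barrier}
The following are equivalent.
\begin{enumerate}
\item Some well-conditioned explicit family has no subtraction-free circuits of polynomial size.
\item Some explicit family of non-zero polynomials with non-negative coefficients has no subtraction-free circuits of polynomial size.
\item The permanent has no small bounded circuits.
\end{enumerate}
In particular, each of the first two statements implies $\VP^0\ne\VNP^0$, and each follows from $\VP\neq\VNP$ over $\RR$.
\end{corollary}

So an exact permanent process of polynomial length would give one for Hamiltonian cycles, cliques and every other explicit generating polynomial.

\begin{remark}
A subtraction-free circuit for $f$ yields monotone circuits, larger by a constant factor, for non-zero polynomials $g$ and $fg$. Hence a superpolynomial monotone lower bound for all non-zero multiples of an explicit polynomial with non-negative coefficients would also imply $\VP^0\ne\VNP^0$.
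\end{remark}

\paragraph{Short Certificates of Positivity on the Cube.}
P\'olya's theorem gives certificates of positivity that are subtraction-free, but written out as sums of monomials they can be very long \cite{PR01}. The first ingredient of Theorem \ref{thm:main} is a version with short certificates.

\begin{theorem}[Positivity on the Cube]\label{thm:cube}
Assume \textup{(H)}. Let $P$ be an explicit polynomial with $P\ge1$ on $[0,1]^m$. Then $P(y)$ is computed from the inputs $y_1,\dots,y_m,1-y_1,\dots,1-y_m$ by a subtraction-free circuit of polynomial size.
\end{theorem}

This does not suffice on the orthant, where the dominant monomials can form any face of the Newton polytope. The second ingredient is a tropical circuit whose comparisons generate, \emph{over the integers}, every inequality between monomials (Theorem \ref{thm:tropical}). It lets us pass from the orthant to a cube without taking roots.

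\begin{remark}[Earlier Work]
The result closest in spirit is due to Hrube\v{s} \cite{Hru20}. He showed that if $f$ has degree $d$ and a small circuit, then $(1+\sum_i x_i)^d+\varepsilon f$ has a small monotone circuit for some $\varepsilon>0$. In Theorem \ref{thm:main} no term is added to $f$. The existence of some subtraction-free expression when $\kappa(f)<\infty$ goes back to Handelman \cite{Han85}. We use the observation of Grochow and Pitassi \cite{GP18} that Boolean Nullstellensatz certificates lie in $\VNP$, and the idea from \cite{AGHT20} of proving inequalities through binary digits. Section \ref{sec:tropical} builds on the point location and rounding methods of \cite{Mey84,FT87,FK00}. Tropical circuits that compute optimal values from efficient Boolean algorithms are constructed in \cite{VEF26}, and part (a) of Theorem \ref{thm:tropical} is a statement of that kind. We prove it together with part (b).
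\end{remark}

\paragraph{Organization of the paper.} Section \ref{sec:prelim} fixes notation and recalls Valiant's theorem. Section \ref{sec:cube} proves Theorem \ref{thm:cube}, and Section \ref{sec:tropical} constructs the tropical circuit. Section \ref{sec:orthant} combines the two to prove Theorem \ref{thm:main}. Section \ref{sec:converse} proves Proposition \ref{prop:converse} and lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item \textbf{Families:} All objects are indexed by $n$, which we suppress. The symbol $\poly$ denotes a polynomial in $n$ that may depend on the family.
\item \textbf{Circuits:} Gates have fan-in two, and the size counts all nodes. A subtraction-free circuit has gates $+,\times,\div$ and positive real constants.
\item \textbf{Formal Degree:} Variables and constants have formal degree $1$. A gate $\pm$ takes the maximum of the formal degrees of its arguments, and a gate $\times$ takes their sum.
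\item \textbf{Dyadic Numbers:} A dyadic number is a rational $a/2^b$, written with polynomially many bits.
\end{itemize}

\subsection{Derivations}
A \emph{derivation} is a list of rational functions. Each entry is a given input, a non-negative constant, or the sum, product or quotient of two earlier entries, with non-zero denominator. After the zero entries are removed, it is a subtraction-free circuit.

We write $f\preceq g$, or $g\succeq f$, when $g-f$ has been put on the list. The functions $f$ and $g$ themselves need not be on it, and they may be defined using subtraction. We write $|f|\preceq a$ when $f\preceq a$ and $-f\preceq a$.

Such inequalities can be added, chained, and multiplied or divided by non-zero entries, each at the cost of $O(1)$ steps. The identity
\[
2(ab\pm fg)=(a+f)(b\pm g)+(a-f)(b\mp g)
\]
gives the \emph{product rule}: from $|f|\preceq a$ and $|g|\preceq b$ we derive $|fg|\preceq ab$.

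\begin{observation}\label{obs:lip}
Let $Q$ have a bounded circuit of size $s$ and formal degree $d$. From $|f_i|\preceq1$, $|f'_i|\preceq 1$ and $|f_i-f_i'|\preceq\eta$ we derive, in $O(s)$ steps,
\[
|Q(f)|\preceq 2^{sd}\qquad\text{and}\qquad |Q(f)-Q(f')|\preceq d\,2^{sd}\eta .
\]
The same implications hold for real numbers, and the coefficients of $Q$ have absolute sum at most $2^{sd}$.
\end{observation}
\begin{proof}
By induction, the $k$-th node, of formal degree $d'$, satisfies these bounds with $k,d'$ in place of $s,d$. At a product gate use $uv-u'v'=(u-u')v+u'(v-v')$.
\end{proof}

\subsection{Valiant's Theorem}
A \emph{formula sum} is a polynomial $\sum_{e\in\{0,1\}^{\poly}}F(y,e)$, where $F$ is a formula of polynomial size with constants in $\{0,\pm1,\frac12\}$. Formula sums are closed under sums and products of polynomially many terms, substitution of such formulas, and summation over further Boolean variables.

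\begin{theorem}[{\cite{Val79a}; see \cite[Chapter 21]{BCS97}}]\label{thm:valiant}
Every formula sum is the permanent of a matrix of polynomial order whose entries are variables or rationals from a fixed finite set.
\end{theorem}

\begin{corollary}\label{cor:H}
Under \textup{(H)}, every formula sum has small bounded circuits, and every \textup{\#P} function has Boolean circuits of polynomial size.
\end{corollary}
\begin{proof}
The first claim follows by substitution. For the second, truncate the constants in the circuit for the permanent to polynomially many bits and evaluate it exactly on a $0/1$ matrix. All intermediate numbers have polynomial length, because the formal degree is polynomial. By Observation \ref{obs:lip}, with the constants treated as variables, rounding the result gives the permanent. The $0/1$ permanent is \#P-complete \cite{Val79b}.
\end{proof}

Under (H) we therefore have polynomial-size Boolean circuits for $\NP$ search and optimization, for the coefficients of an explicit polynomial, and for the value of a formula sum at a Boolean point.

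\section{Positive Polynomials on the Cube}\label{sec:cube}
In this section (H) holds, and the inputs of the derivation are the $y_i$ and $1-y_i$.

\textbf{Proof strategy.} We round $y$ to polynomially many binary digits and reason about the digits by Boolean methods. A rational function cannot produce exact bits, so every conclusion carries an error term, which is large when a tested quantity is close to its threshold. We run several trials with shifted thresholds and remove the error terms by the pigeonhole principle. For this, all trials must test the same quantities. We arrange it by encoding the digits of $y_i$ in the orbit of a point on the unit circle under squaring.

\subsection{The Cancellation Process}
Given non-zero entries $\alpha_0,\beta_0$ of a derivation, define
\begin{equation}\label{eq:process}
\alpha_{t+1}=\frac{\alpha_t^2}{\alpha_t+\beta_t},\qquad \beta_{t+1}=\frac{\beta_t^2}{\alpha_t+\beta_t}.
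\end{equation}

\begin{lemma}\label{lem:cancel}
We have $\alpha_t-\beta_t=\alpha_0-\beta_0$ and $\alpha_t/\beta_t=(\alpha_0/\beta_0)^{2^t}$. In $O(t)$ steps we derive $\alpha_t\preceq\alpha_0$, $\beta_t\preceq\beta_0$ and $\alpha_t\beta_t\preceq2^{-t}\alpha_0\beta_0$.
\end{lemma}
\begin{proof}
The two identities are immediate. The inequalities follow from
\[
\alpha_t-\alpha_{t+1}=\beta_t-\beta_{t+1}=\frac{\alpha_t\beta_t}{\alpha_t+\beta_t},\qquad
\frac{\alpha_t\beta_t}{2}-\alpha_{t+1}\beta_{t+1}=\frac{\alpha_t\beta_t(\alpha_t^2+\beta_t^2)}{2(\alpha_t+\beta_t)^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:square}
From $|f|\preceq9$ we derive $f^2+1\succeq0$ in $O(1)$ steps.
\end{corollary}
\begin{proof}
Start from $\alpha_0=(10+f)/2$ and $\beta_0=(10-f)/2$. Then $f^2+2\alpha_8\beta_8=\alpha_8^2+\beta_8^2$, and $2\alpha_8\beta_8\preceq200/256$.
\end{proof}

\subsection{Approximate Bits}
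Let $L\le\poly$ be a parameter to be fixed later. For each input $y=y_i$ put
\[
z_0=\frac{1+\ii y}{1-\ii y},\qquad z_{k+1}=z_k^2\quad(0\le k<L).
\]
Write $z_k=c_k+\ii s_k$ with real rational functions $c_k,s_k$, so that $c_k^2+s_k^2=1$. For a complex-valued $z$, the notation $\|z\|\preceq a$ means that its real and imaginary parts both satisfy $|\cdot|\preceq a$. The product rule then holds with an extra factor $2$.

We derive $\|z_k\|\preceq2$ for all $k$. For $k=0$, the functions
\[
c_0=\frac{(1-y)(1+y)}{1+y^2},\quad 1-c_0=\frac{2y^2}{1+y^2},\quad s_0=\frac{2y}{1+y^2},\quad 2-s_0=\frac{2((1-y)+y^2)}{1+y^2}
\]
are derived directly. For $k\ge1$, the product rule gives $\|z_k\|\preceq8$. Now apply Corollary \ref{cor:square} to the brackets in $2(2\pm c_k)=[(c_k\pm1)^2+1]+[s_k^2+1]$, and do the same with $c_k$ and $s_k$ exchanged.

Let $\gamma$ be a small absolute constant that is a power of two, and let $J=4/\gamma$. A \emph{test} is a pair $(v,j)$, where $v$ is one of the $2m(L+1)$ functions $c_k,s_k$ and $1\le j\le J$. Let $R$ be one more than the number of tests. In \emph{trial} $\tau\in\{1,\dots,R\}$, the test $(v,j)$ uses the threshold
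\[
\theta_j=-2+\Big(j-1+\frac{\tau}{R+1}\Big)\gamma\in(-2,2).
\]
With $\theta=\theta_j$, run $N$ steps of \eqref{eq:process} from $\alpha_0=(3+v)(3-\theta)$ and $\beta_0=(3-v)(3+\theta)$. The \emph{bit} of the test is $b=\alpha_N/(\alpha_N+\beta_N)$. Both $b$ and $1-b$ are derived and non-zero. The parameter $N$ will be chosen last.

Fix a trial, and let $E=\sum b(1-b)$, summed over its tests. Call a constant \emph{moderate} if it is at most $2^{2^{\poly}}$ and does not depend on $N$. Call $f$ \emph{tame} if $|f|\preceq M$ is derived for a moderate $M$. Polynomially many ring operations on tame functions give tame functions. For tame $f$ we write
\[
f\gtrsim0\quad\text{if}\quad f+ME\succeq0\ \text{ is derived for a moderate }M,
\]
and we define $\lesssim$ accordingly.

Sums and products of tame functions that are $\gtrsim0$ are again $\gtrsim0$. For products, note that $(f+ME)(g+ME)=fg+Eh$ with $h$ tame. So the product rule and Observation \ref{obs:lip} hold for $\lesssim$. Each step replaces the constants by a fixed polynomial in them, so they stay moderate over polynomially many steps.

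Since $\alpha_N-\beta_N=6(v-\theta)$ and $\alpha_N+\beta_N\preceq50$, we have
\[
6b(v-\theta)=b\alpha_N-(\alpha_N+\beta_N)\,b(1-b)\succeq-50\,b(1-b).
\]
Together with the symmetric computation, this gives
\begin{equation}\label{eq:bit}
b\,(v-\theta)\gtrsim0,\qquad (1-b)(\theta-v)\gtrsim0.
\end{equation}

Let $b_1,\dots,b_J$ be the bits for a fixed $v$, and put $b_{J+1}=0$, $\theta_0=-2$ and $\theta_{J+1}=2$. The functions $\pi_j=b_1\cdots b_j(1-b_{j+1})$, for $0\le j\le J$, sum to $1$. By \eqref{eq:bit} and $|v|\preceq2$, we have $\pi_j\theta_j\lesssim\pi_jv\lesssim\pi_j\theta_{j+1}$. Therefore
\begin{equation}\label{eq:coarse}
\hat v:=\sum_{j=0}^J(-2+j\gamma)\pi_j\qquad\text{satisfies}\qquad |\hat v|\preceq2,\quad|v-\hat v|\lesssim\gamma.
\end{equation}

\subsection{Boolean Reasoning}
Feed the bits of the trial into a Boolean circuit of polynomial size, reading NOT as $1-g$ and AND as $gg'$. Every gate value satisfies $0\preceq g\preceq1$, since $1-gg'=(1-g)+g(1-g')$. Also
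\[
gg'(1-gg')=gg'(1-g)+g^2g'(1-g')\preceq g(1-g)+g'(1-g'),
\]
so $g(1-g)\preceq2^{\poly}E$ for every gate. It follows that $h\cdot g(1-g)\gtrsim0$ for every tame $h$.

A \emph{digital number} is a formula sum evaluated at these gate values. It is tame by Corollary \ref{cor:H}. Replacing the bits by an actual Boolean input gives a \emph{Boolean value} of the digital number. Examples are $\hat v$ and any dyadic number that the circuit outputs in binary.

\begin{lemma}\label{lem:boolean}
Let $P_0,\dots,P_r$ be polynomially many digital numbers with $P_1,\dots,P_r\gtrsim0$. Suppose that $P_0\ge0$ on every Boolean input on which $P_1,\dots,P_r\ge0$. Then $P_0\gtrsim0$ can be derived in polynomially many steps.
\end{lemma}
\begin{proof}
First suppose that all Boolean values of $P_0$ are zero. Introduce a variable $G_j$ for each of the $s$ nodes of the Boolean circuit. For each non-input node, let $u_j$ be its defining equation, of the form $G_j-(1-G_i)$ or $G_j-G_iG_{i'}$. The formula sum
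\[
\Phi(G)=P_0(G)\prod_j(1-u_j^2)
\]
vanishes on all of $\{0,1\}^s$, and it equals $P_0$ at our gate values. Define formula sums
\[
\Phi_j=\sum_{e\in\{0,1\}^j}\Phi(e,G_{j+1},\dots,G_s)\prod_{i\le j}\big(e_iG_i+(1-e_i)(1-G_i)\big).
\]
Then $\Phi_0=\Phi$, $\Phi_s=0$, and $\Phi_{j-1}-\Phi_j=G_j(1-G_j)h_j$ for a polynomial $h_j$ of polynomial degree. Lagrange interpolation at $G_j=2,3,\dots$ and Corollary \ref{cor:H} give a polynomial-size circuit for $h_j$ with constants of magnitude $2^{\poly}$. So $h_j$ is tame at our gate values, and $P_0=\sum_jg_j(1-g_j)h_j\gtrsim0$.

In general, scale the $P_j$ so that their Boolean values are integers, with $|P_0|\le2^p$. Add auxiliary gates that compute the indicator $a_j$ of $P_j<0$ for $j\ge1$. On every Boolean input, the integer $P_0-2^p\sum_{j\ge1}a_jP_j$ is non-negative. Add gates $v_k$ for its binary digits. The first case gives
\[
P_0\gtrsim 2^p\sum_{j\ge1}a_jP_j+\sum_k2^kv_k\gtrsim0.
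\]
The auxiliary gates are not used again.
\end{proof}

\subsection{Rounding to High Precision}
\begin{lemma}\label{lem:round}
In each trial and for each input $y$, there is a digital number $\tilde y$ with all Boolean values in $[0,1]$ and $|y-\tilde y|\lesssim O((3/4)^L)$.
\end{lemma}
\begin{proof}
Let $\hat z_k=\hat c_k+\ii\hat s_k$. By \eqref{eq:coarse} and the product rule,
\begin{equation}\label{eq:pseudo}
\|\hat z_k^2-\hat z_{k+1}\|\lesssim9\gamma,\qquad|\hat c_k^2+\hat s_k^2-1|\lesssim8\gamma,\qquad\hat c_0\gtrsim-\gamma.
\end{equation}
Consider a Boolean input that satisfies these inequalities. The arguments $\phi_k$ of the $\hat z_k$ satisfy $|2\phi_k-\phi_{k+1}|=O(\gamma)$ modulo $2\pi$. Set $\psi_L=\phi_L$, and let $\psi_k$ be the solution of $2\psi_k=\psi_{k+1}$ modulo $2\pi$ that is nearest to $\phi_k$. Each step halves the previous error and adds $O(\gamma)$. Hence $\zeta=e^{\ii\psi_0}$ satisfies $|\zeta^{2^k}-\hat z_k|=O(\gamma)$ for all $k\le L$, with an absolute constant. Fix $\gamma\le1/100$ so that this error is at most $1/100$. Then $\operatorname{Re}\zeta\ge-1/50$, so $\zeta=(1+\ii\upsilon)/(1-\ii\upsilon)$ for a real $\upsilon$ with $|\upsilon|\le2$.

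Put $a_t=(3/4)^t/8$ and $\eta=a_L/64$. A Boolean circuit of polynomial size outputs dyadic numbers $\tilde z_k$ and $y'$ within $\eta$ of $\zeta^{2^k}$ and $\upsilon$. On inputs that violate \eqref{eq:pseudo}, let it output zero. By Lemma \ref{lem:boolean}, we derive $\|\tilde z_k\|\lesssim2$, $|y'|\lesssim3$, and
\[
\|\hat z_k\overline{\tilde z_k}-1\|\lesssim\tfrac1{50},\qquad
\|\tilde z_k^2-\tilde z_{k+1}\|\lesssim4\eta,\qquad
\|\overline{\tilde z_0}(1+\ii y')-(1-\ii y')\|\lesssim O(\eta).
\]
Let $d_k=z_k\overline{\tilde z_k}-1$. Then $\|d_k\|\lesssim4\gamma+\frac1{50}\le a_0$, and
\[
2d_k=d_{k+1}-d_k^2+z_{k+1}\,\overline{(\tilde z_k^2-\tilde z_{k+1})}.
\]
If $\|d_k\|,\|d_{k+1}\|\lesssim a_t$ with $t\le L$, this identity gives
\[
\|d_k\|\lesssim\tfrac12\big(a_t+2a_t^2+16\eta\big)\le a_{t+1}.
\]
By induction on $t$, we get $\|d_k\|\lesssim a_t$ for all $k\le L-t$. In particular $\|d_0\|\lesssim a_L$. The identity
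\[
2\ii(y-y')=d_0(1-\ii y)(1+\ii y')-(1+\ii y)\big[\overline{\tilde z_0}(1+\ii y')-(1-\ii y')\big]
\]
now gives $|y-y'|\lesssim O(a_L)$.

Finally, let the Boolean circuit output the point $\tilde y$ of $[0,1]$ nearest to $y'$. Since $-O(a_L)\lesssim y'\lesssim1+O(a_L)$, Lemma \ref{lem:boolean} gives $|y'-\tilde y|\lesssim O(a_L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Let all exponents of $P$ be less than $2^p$. Writing them in binary, we have $P(y)=Q(Y)$, where $Q$ is multilinear and $Y_{i\ell}=y_i^{2^\ell}$ for $\ell<p$. The coefficients of $Q$ have polynomial-size Boolean circuits. Summing over the exponent vector and the gate values of such a circuit, with a factor that checks every gate, shows that $Q$ is a formula sum. So $Q$ has a small bounded circuit.

\textbf{One trial.} Let $\eta=O((3/4)^L)$ be a power of two with $|y_i-\tilde y_i|\lesssim\eta$. Define digital numbers by $\tilde Y_{i0}=\tilde y_i$, and let $\tilde Y_{i,\ell+1}$ be $\tilde Y_{i\ell}^2$ rounded down to a multiple of $\eta$. Their Boolean values lie in $[0,1]$. Lemma \ref{lem:boolean} and the product rule give $|Y_{i\ell}-\tilde Y_{i\ell}|\lesssim(2^{\ell+1}-1)\eta\le2^p\eta$. On Boolean inputs we likewise have $|\tilde y_i^{2^\ell}-\tilde Y_{i\ell}|\le2^p\eta$.

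Fix $L\le\poly$ so that, in Observation \ref{obs:lip}, errors of size $2^p\eta$ change $Q$ by at most $1/4$. Every Boolean value of $Q(\tilde Y)$ is then at least $P(\tilde y)-1/4\ge3/4$. Hence $P(y)\gtrsim Q(\tilde Y)-1/4\gtrsim1/2$. Writing $E_\tau$ for the error term of trial $\tau$, we have derived
\begin{equation}\label{eq:trial}
P(y)-\tfrac12+ME_\tau\succeq0\qquad(1\le\tau\le R)
\end{equation}
for a single moderate $M$.

\textbf{Combining the trials.} Let $e_{q\tau}=b(1-b)$ for the bit $b$ of test $q$ in trial $\tau$. With $U=\alpha_N/\beta_N$, we have $e_{q\tau}=U/(1+U)^2$, so $e_{q\tau}\preceq U$ and $e_{q\tau}\preceq1/U$. Suppose that trials $\tau<\tau'$ use thresholds $\theta<\theta'$ for this test, with corresponding ratios $U$ and $U'$. The tested function $v$ cancels in $U'/U$, and so
\[
e_{q\tau}e_{q\tau'}\preceq\frac{U'}{U}=\left(\frac{(3-\theta')(3+\theta)}{(3+\theta')(3-\theta)}\right)^{2^N}\le\varepsilon:=\Big(1-\frac{\gamma}{5(R+1)}\Big)^{2^N}.
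\]
Put $p_{q\tau}=e_{q\tau}/E_\tau$ and $H=\sum_\tau1/E_\tau$. Then $\sum_qp_{q\tau}=1$, and hence $0\preceq p_{q\tau}\preceq1$. For any $0\preceq p_\tau\preceq1$, telescoping products give
\[
1\succeq\sum_\tau p_\tau\prod_{\tau'<\tau}(1-p_{\tau'})\succeq\sum_\tau p_\tau\Big(1-\sum_{\tau'<\tau}p_{\tau'}\Big).
\]
Thus $\sum_\tau p_{q\tau}\preceq1+\varepsilon H^2$. Summing over the $R-1$ tests gives $R\preceq R-1+R\varepsilon H^2$, that is, $1\preceq R\varepsilon H^2$.

Since $M$ is moderate, we can choose $N\le\poly$ with $R\varepsilon\le(2MR)^{-2}$. Then $H^2\succeq(2MR)^2$, and dividing by $H+2MR$ gives $H\succeq2MR$. Divide \eqref{eq:trial} by $E_\tau$ and sum over $\tau$. This gives $P(y)H\succeq H/2-MR\succeq0$. One more division derives $P(y)$.
\end{proof}

\section{Integer Certificates from Tropical Circuits}\label{sec:tropical}
A \emph{tropical circuit} has real inputs and gates $+,-,\max$. It can compute $0$, minima, absolute values, and multiples by fixed integers of polynomial length. The \emph{gap} of a gate $\max(a,b)$ is $|a-b|$. A vector $w\in\RR^r$ is \emph{generic} if its coordinates are linearly independent over the rationals.

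\begin{theorem}\label{thm:tropical}
Assume \textup{(H)}. Let $r\le\poly$ and $D\le2^{\poly}$, and call $\rho\in\ZZ^r$ \emph{short} if $\|\rho\|_1\le D$. Let $\cA$ be a non-empty set of short vectors with short pairwise differences, whose membership problem has Boolean circuits of polynomial size. Then there is a tropical circuit of polynomial size, with a node $T$, such that for every generic $w\in\RR^r$:
\begin{enumerate}
\item[(a)] $T(w)=\max_{\alpha\in\cA}\alpha\cdot w$;
\item[(b)] if $\rho$ is short and $\rho\cdot w>0$, then $\rho\cdot w$ is a non-negative integer combination of the gaps at $w$.
\end{enumerate}
\end{theorem}

By continuity, (a) holds for all $w$. Integrality is the essential point in (b): a fractional coefficient would become a root in Section \ref{sec:orthant}. For each value $v$ computed below we add a gate $\max(v,0)$, so that $|v|$ is a gap.

\subsection{Technical Lemmas}
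In both lemmas the inputs are $\omega_1,\dots,\omega_r$, and $\lambda=\max_i|\omega_i|>0$. The numbers $K$ and $D_1$ are powers of two of size at most $2^{\poly}$.

\begin{lemma}\label{lem:euclid}
There is a tropical circuit of polynomial size with the following property. If $\rho\in\ZZ^r$, $\|\rho\|_1\le D_1$ and $\rho\cdot\omega\ge\lambda/K$, then $\rho\cdot\omega$ is a non-negative integer combination of its gaps.
\end{lemma}
\begin{proof}
Let $K'=2KD_1^2$ and $u_0=\lambda$. Given $u=u_t$, start from $v_i=|\omega_i|$ and apply
\[
v_i\leftarrow\min\big(v_i,\ |v_i-2^\ell u|\big)\qquad\text{for }\ell=\log_2K',\dots,1,0.
\]
Set $u_{t+1}=e:=\max_iv_i$, and also compute $e-v_i$, $u-e$ and $u-D_1e$. Do this for $t=0,\dots,\log_2K'$.

If $u\ge\lambda/K'$, then $v_i\le2^{\ell-1}u$ after step $\ell$. So $e\le u/2$, and $\omega_i\in\pm v_i+u\ZZ$ for each $i$. Consider the first $t$ with $u_{t+1}\le\lambda/K'$. For some integer $k$ and some signs,
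\[
\rho\cdot\omega=(ku-D_1e)+\sum_i|\rho_i|(e\pm v_i)+(D_1-\|\rho\|_1)e.
\]
The numbers $e$, $v_i$ and $e-v_i$ are gaps, so only the first term remains. We have $ku\ge\lambda/K-D_1e\ge D_1^2\lambda/K'$. Hence $k\ge1$ and $ku\ge D_1^2e$. If $k\ge D_1$, write the first term as $(k-D_1)u+D_1(u-e)$. Otherwise $u\ge D_1e$, and we write it as $(k-1)u+(u-D_1e)$.
\end{proof}

We say that a bit $b$ is \emph{stored at scale $\lambda$} if some node has value $b\lambda$.

\begin{lemma}\label{lem:select}
Let $R\le\poly$, and consider a Boolean circuit of polynomial size. For each $\theta\in\{1,\dots,R\}$ there is a tropical circuit of polynomial size such that, for each $\omega$, all but at most $r$ values of $\theta$ have the following property. The tropical circuit stores at scale $\lambda$ an integer vector $z$ with $\|z-K\omega/\lambda\|_\infty\le1$. It runs the Boolean circuit on $z$ and on any other bits stored at scale $\lambda$. It also computes $\rho\cdot\omega$ for each integer vector $\rho$ that the Boolean circuit outputs.
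\end{lemma}
\begin{proof}
For each $i$, let $\xi=KR(\omega_i+\lambda)+\theta\lambda$. Call $\theta$ \emph{bad} if $\xi/\lambda$ modulo $R$ lies in $[0,1)$ for some $i$. Each $i$ makes exactly one value bad. For $\ell=\log_2K+1,\dots,0$, set
\[
\beta_\ell=\min\big(\lambda,\max(0,\xi-2^\ell R\lambda)\big),\qquad\xi\leftarrow\xi-2^\ell R\beta_\ell.
\]
If $\theta$ is not bad, each $\beta_\ell$ is $0$ or $\lambda$. The $\beta_\ell$ then store the binary digits of $K+z_i$, where $z_i=\lfloor K\omega_i/\lambda+\theta/R\rfloor$.

On stored bits, AND is $\min$ and NOT is $\beta\mapsto\lambda-\beta$. If $\beta=b\lambda$, then $\max(-\beta,\min(\beta,\omega_i))=b\,\omega_i$. Apply this to the binary digits of the positive and negative parts of $\rho$.
\end{proof}

\subsection{The Construction}
\begin{proof}[Proof of Theorem \ref{thm:tropical}]
We use lattices $\Lambda=\ZZ^r\cap V$, where the subspace $V$ is spanned by short vectors. From at most $r$ short vectors spanning $V$, a basis of $\Lambda$ can be computed in polynomial time using the Hermite normal form. By Cramer's rule there is a $D_1\le2^{\poly}$, independent of $V$, with two properties. The basis vectors have entries at most $D_1$. Every short $\rho\in\Lambda$ has a coordinate vector $\bar\rho$ in this basis with $\|\bar\rho\|_1\le D_1$. Fix $K>rD_1^r+1$ and $R=10r^2$.

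\textbf{One run.} Let $w$ be generic, and let $\alpha^*$ maximize $\alpha\cdot w$ over $\cA$. A run has $r$ rounds. At the start of a round we have:
\begin{itemize}
\item the values $\omega$ of the basis vectors of a lattice $\Lambda$ at $w$, padded with zeros, and $\lambda=\|\omega\|_\infty$;
\item this basis and a vector $\alpha\in\cA$ with $\alpha^*\in\alpha+\Lambda$, both stored at scale $\lambda$;
\item a node with value $\alpha\cdot w$.
\end{itemize}
Initially $\Lambda=\ZZ^r$, $\omega=w$, and $\alpha$ is a fixed element of $\cA$. Once $\Lambda=\{0\}$, we have $\lambda=0$, and the remaining rounds add zero to the node $\alpha\cdot w$. Otherwise $\lambda>0$, since $w$ is generic.

In each round, attach the circuit of Lemma \ref{lem:euclid} to $\omega$. Then apply Lemma \ref{lem:select} with a fresh uniformly random $\theta$. Suppose that $\theta$ is not bad. Call a short $\rho\in\Lambda$ \emph{thin} if $|\bar\rho\cdot z|\le D_1$. Since $|\bar\rho\cdot z-K\rho\cdot w/\lambda|\le D_1$, for short $\rho\in\Lambda$ we have
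\begin{equation}\label{eq:thick}
\rho\text{ not thin}\quad\Longrightarrow\quad|\rho\cdot w|\ge\lambda/K\ \text{ and }\ \operatorname{sign}(\rho\cdot w)=\operatorname{sign}(\bar\rho\cdot z).
\end{equation}
The thin vectors span a proper subspace $V'$ of the span of $\Lambda$. Otherwise Cramer's rule would bound each of the first $\operatorname{rank}\Lambda$ coordinates of $z$ by $rD_1^r$, whereas one of them has absolute value at least $K-1$.

Let $\Lambda'=\ZZ^r\cap V'$. Let $\alpha'$ maximize $\overline{(\alpha'-\alpha)}\cdot z$ over $\cA\cap(\alpha+\Lambda)$. By \eqref{eq:thick}, the vector $\alpha^*-\alpha'$ is thin, so $\alpha^*\in\alpha'+\Lambda'$. Both $\Lambda'$ and $\alpha'$ are found by polynomially many $\NP$ queries, and hence by a Boolean circuit of polynomial size.

The new basis vectors and $\alpha'-\alpha$ lie in $\Lambda$. Lemma \ref{lem:select} therefore computes the new vector $\omega'$ and the increment $(\alpha'-\alpha)\cdot w$. The new scale satisfies $\lambda'\le2^p\lambda$ for a fixed $p\le\poly$, so the map $\beta\mapsto\min(\lambda',2^p\beta)$ moves stored bits to scale $\lambda'$. This completes the round.

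The run \emph{succeeds} if no $\theta$ is bad, which has probability at least $1-r^2/R=9/10$. In that case the final lattice is $\{0\}$, and the run computes $\alpha^*\cdot w$. Moreover, a short $\rho$ with $\rho\cdot w>0$ is not thin in the last round in which it belongs to $\Lambda$. By \eqref{eq:thick} and Lemma \ref{lem:euclid}, it satisfies (b).

\textbf{Removing randomness.} For fixed random choices, the success of a run depends only on the signs at $w$ of integer linear forms with coefficients at most $2^{\poly}$. These signs determine every maximum and every condition of badness. The hyperplanes of all such forms cut $\RR^r$ into $2^{\poly}$ open cells, and each generic $w$ lies in one of them. By the Chernoff bound and a union bound over the cells, there is a list of polynomially many runs such that a strict majority succeeds for every generic $w$. Let $T$ be the median of their outputs, computed by a sorting network. Then (a) holds, and any successful run gives (b).
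\end{proof}

\section{From the Cube to the Orthant}\label{sec:orthant}
We now prove Theorem \ref{thm:main}. Assume (H), and let $f=\sum_{\alpha\in\cA}c_\alpha x^\alpha$ be a well-conditioned explicit polynomial in $x_1,\dots,x_m$, with support $\cA$. Let $C\le2^{\poly}$ be a power of two that is at least $\kappa(f)$ and at least $\sum_\alpha|c_\alpha|$. The coefficients are integers, so
\begin{equation}\label{eq:lower}
f(x)\ge\frac1C\max_{\alpha\in\cA}x^\alpha\qquad\text{for all }x>0.
\end{equation}
Put $\varepsilon=1/(4C^2)$, $s_*=1-\varepsilon$ and $A=\varepsilon^{-2}$. Then $s_*^A\le\varepsilon$.

Apply Theorem \ref{thm:tropical} with $r=m+1$ and $D=2\max_\alpha\|\alpha\|_1+A$. The inputs are $w_0,\dots,w_m$, and we set $\alpha_0=0$ for all $\alpha\in\cA$. The extra input $w_0$ serves as a unit in which ratios of monomials are measured. Let $G$ be the number of $\max$ gates of the resulting circuit.

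\textbf{Proof strategy.} We turn the tropical circuit into a subtraction-free one, in which each $\max$ gate supplies two functions with values in $[0,1]$. We then write a subtraction-free multiple of $f$ as an explicit polynomial in these functions, with one summand for each possible outcome of the comparisons. After small corrections, this polynomial is positive on the whole cube.

\subsection{Lifting the Tropical Circuit}
Let $\Gamma$ be the free abelian group generated by the input nodes $e_0,\dots,e_m$ and the $\max$ gates. Every node is an element of $\Gamma$, and every element of $\Gamma$ has a value at each $w$. A gate $g=\max(a,b)$ has two \emph{slacks}, $\Delta_{g,0}=g-a$ and $\Delta_{g,1}=g-b$.

Define a homomorphism $X$ from $\Gamma$ to the multiplicative group of rational functions in $x$. Set $X(e_0)=1/s_*$ and $X(e_i)=x_i$ for $i\ge1$. For $g=\max(a,b)$, run $t$ steps of \eqref{eq:process} from the pair $X(a),X(b)$, and set
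\[
X(g)=X(a)+\beta_t=X(b)+\alpha_t.
\]
The parameter $t\le\poly$ will be chosen last. For every node, $X$ of that node is derived from $x$. Put $\mathbf y_{g,j}=X(-\Delta_{g,j})$. Then $\mathbf y_{g,j}$ and $1-\mathbf y_{g,j}$ are derived and non-zero, and Lemma \ref{lem:cancel} gives
\begin{equation}\label{eq:soft}
(1-\mathbf y_{g,0})(1-\mathbf y_{g,1})=\frac{\alpha_t\beta_t}{X(g)^2}\preceq2^{-t}\,\mathbf y_{g,0}\,\mathbf y_{g,1}\preceq2^{-t}.
\end{equation}

\subsection{Charts}
A \emph{chart} $\sigma\in\{0,1\}^G$ \emph{selects} the slack $\Delta_{g,\sigma_g}$ of each gate. Let
\[
M_\sigma=\sum_g\big(\ZZ\,\Delta_{g,\sigma_g}+\ZZ_{\ge0}\,\Delta_{g,1-\sigma_g}\big)\subseteq\Gamma.
\]
The quotient of $\Gamma$ by the selected slacks is free with basis $e_0,\dots,e_m$. In this quotient, the other slack of $g$ becomes a vector $\gamma_g\in\ZZ^{m+1}$. By induction along the circuit, the selected slacks all vanish at $w$ exactly when $w$ lies in the cone
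\[
C_\sigma=\{w:\gamma_g\cdot w\ge0\text{ for all }g\}.
\]
For such $w$, the gap of $g$ is $\gamma_g\cdot w$. The cone may have any dimension, including zero. Use linear programming to choose a rational point $w^\sigma$ in its relative interior.

\begin{lemma}\label{lem:chart}
Let $\rho\in\Gamma$ be either $-e_0$ or $\pm(T-\alpha\cdot e-ae_0)$, where $\alpha\in\cA$ and $a$ is an integer with $0\le a\le A$. If $\rho$ is non-negative at $w^\sigma$, then $\rho\in M_\sigma$.
\end{lemma}
\begin{proof}
We first show that if a slack $\Delta$ vanishes at $w^\sigma$, then $-\Delta\in M_\sigma$. This is clear for a selected slack. Otherwise the corresponding form $\gamma_g$ vanishes at a relative interior point of $C_\sigma$, and hence on all of $C_\sigma$. By Farkas' lemma, $-k\Delta\in M_\sigma$ for some integer $k\ge1$. Adding $(k-1)\Delta$ gives the claim.

Now let $w'$ be generic and so close to $w^\sigma$ that all comparisons that are strict at $w^\sigma$ keep their outcome. Choose a chart $\sigma'$ with $w'\in C_{\sigma'}$. The slacks selected by $\sigma'$ vanish at $w^\sigma$. By the first paragraph, $M_{\sigma'}\subseteq M_\sigma$.

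Since $w'$ is generic, two elements of $\Gamma$ with the same value at $w'$ differ by an integer combination of slacks selected by $\sigma'$. We use this twice.

First, by Theorem \ref{thm:tropical}(a), there is an $\alpha'\in\cA$ such that $T-\alpha'\cdot e$ is such a combination. This element vanishes at $w^\sigma$, and both it and its negative lie in $M_\sigma$. We may therefore replace $T$ by $\alpha'\cdot e$ in $\rho$, so that $\rho$ becomes a short vector.

Second, if this vector is non-zero, choose $w'$ afresh so that $\rho\cdot w'>0$. This is possible because $\rho\cdot w^\sigma\ge0$. Theorem \ref{thm:tropical}(b) then gives $\rho\in M_{\sigma'}\subseteq M_\sigma$.
\end{proof}

Introduce variables $y_{g,j}$. For $\rho$ as in the lemma, a representation $\rho=\sum k_{g,j}\Delta_{g,j}$ in $M_\sigma$ gives a Laurent monomial
\[
\mu(\rho)=\prod_{g,j}y_{g,j}^{k_{g,j}},\qquad\text{with}\qquad\mu(\rho)\big|_{y=\mathbf y}=X(-\rho).
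\]
Only the variables selected by $\sigma$ can have negative exponents. A feasible system of integer linear equations and inequalities has a solution of polynomial length \cite{GS78}. So the exponents can be taken to have polynomially many bits, and a Boolean circuit of polynomial size finds them from $\sigma$ and $\rho$ by $\NP$ search. We fix these choices.

\subsection{A Positive Polynomial}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s$ be one more variable, and put $\delta=2^{-G}/(16C^2)$ and $A'=\delta^{-2}$. Then $s_*^{A'}\le\delta$. For each chart we define a Laurent polynomial $F_\sigma(y,s)$ such that
\begin{equation}\label{eq:exact}
F_\sigma(\mathbf y,s_*)=f(x)/X(T).
\end{equation}

\textbf{Charts with $w^\sigma_0>0$.} For $\alpha\in\cA$, let
\[
a_\alpha=\min\Big(A,\ \Big\lfloor\frac{T(w^\sigma)-\alpha\cdot w^\sigma}{w_0^\sigma}\Big\rfloor\Big),\qquad\mu_\alpha=\mu(T-\alpha\cdot e-a_\alpha e_0).
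\]
If $a_\alpha<A$, also let $\mu'_\alpha=\mu((a_\alpha+1)e_0-T+\alpha\cdot e)$. These monomials exist by Lemma \ref{lem:chart}. At $y=\mathbf y$ we have $s_*^{a_\alpha}\mu_\alpha=x^\alpha/X(T)$ and $\mu_\alpha\mu'_\alpha=s_*$. So \eqref{eq:exact} holds for
\begin{align}
F_\sigma={}&\sum_{a_\alpha<A,\ c_\alpha<0}c_\alpha s^{a_\alpha}+\sum_{a_\alpha<A,\ c_\alpha>0}c_\alpha s^{a_\alpha+1}\label{eq:mainterm}\\
&+\sum_{a_\alpha<A,\ c_\alpha<0}|c_\alpha|s^{a_\alpha}(1-\mu_\alpha)+\sum_{a_\alpha<A,\ c_\alpha>0}c_\alpha s^{a_\alpha}\mu_\alpha(1-\mu_\alpha')+\sum_{a_\alpha=A}c_\alpha s^A\mu_\alpha.\label{eq:rest}
\end{align}
To estimate line \eqref{eq:mainterm}, scale $w^\sigma$ to a vector $w$ with $w_0=\ln(1/s_*)$. The number $q_\alpha=\exp(\alpha\cdot w-T(w))$ lies in $(s_*^{a_\alpha+1},s_*^{a_\alpha}]$ if $a_\alpha<A$, and it is at most $\varepsilon$ if $a_\alpha=A$. By \eqref{eq:lower} at the point $x_i=\exp(w_i)$, we have $\sum_\alpha c_\alpha q_\alpha\ge1/C$. Hence line \eqref{eq:mainterm} is at least $1/C-C\varepsilon$ when $s=s_*$.

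\textbf{Charts with $w^\sigma_0\le0$.} Here Lemma \ref{lem:chart} gives monomials $\nu=\mu(-e_0)$ and $\mu_\alpha=\mu(T-\alpha\cdot e)$. At $y=\mathbf y$ we have $s_*\nu=1$. So \eqref{eq:exact} holds for
\[
F_\sigma=1+(s\nu)^{A'}\Big(\sum_\alpha c_\alpha\mu_\alpha-1\Big).
\]

\textbf{Clearing denominators.} Choose an integer $1\le B\le2^{\poly}$ such that, in every chart, all exponents of $\mu_\alpha$, $\mu_\alpha'$, $\nu^{A'}$ and $\nu^{A'}\mu_\alpha$ are at least $-B$. Put $N=2B/\delta$ and $Y_\sigma=\prod_gy_{g,\sigma_g}$. Define the polynomials
\[
P=\sum_\sigma Y_\sigma^NF_\sigma,\qquad W=\sum_\sigma Y_\sigma^N=\prod_g\big(y_{g,0}^N+y_{g,1}^N\big).
\]
The terms of $P$ are indexed by strings of polynomial length. A Boolean circuit of polynomial size computes the coefficient and exponents of each term, so $P$ is explicit. By \eqref{eq:exact},
\begin{equation}\label{eq:identity}
P(\mathbf y,s_*)=W(\mathbf y)\,f(x)/X(T).
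\end{equation}

\textbf{Positivity.} Let $y\in(0,1]^{2G}$ be arbitrary, let $s=s_*$, and write $Y=Y_\sigma$. Each of the monomials listed above lies between $0$ and $Y^{-B}$. Also $Y^{N-2B}-Y^N\le2B/N=\delta$. Therefore
\[
Y^N(1-\mu_\alpha)\ge-\delta,\qquad Y^N\mu_\alpha(1-\mu_\alpha')\ge Y^{N-B}(1-Y^{-B})\ge-\delta,\qquad Y^N\mu_\alpha\le Y^N+\delta.
\]
For a chart of the first kind, lines \eqref{eq:mainterm} and \eqref{eq:rest} give
\[
Y^NF_\sigma\ge Y^N\Big(\frac1C-C\varepsilon\Big)-C\delta-C\varepsilon(Y^N+\delta)\ge\frac{Y^N}{2C}-2C\delta.
\]
For a chart of the second kind, $Y^NF_\sigma\ge Y^N-(C+1)s_*^{A'}$, which implies the same bound. Summing over the $2^G$ charts and using continuity, we obtain
\[
P(y,s_*)\ge\frac{W(y)}{2C}-\frac1{8C}\qquad\text{on }[0,1]^{2G}.
\]

Let $\Pi=(2GN)^2\sum_g(1-y_{g,0})(1-y_{g,1})$. If $\Pi\le1$, then each gate has a variable that is at least $1-1/(2GN)$, and so $W\ge1/2$. Whether or not $\Pi\le1$, it follows that $P(y,s_*)+\Pi\ge1/(8C)$.

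Let $K\le2^{\poly}$ be an integer bound on $|\partial P/\partial s|$ over the cube. Since $4CK^2u^2-K|u|\ge-1/(16C)$ for all real $u$, the polynomial
\[
\widetilde P=P+\Pi+4CK^2(s-s_*)^2-\frac1{32C}
\]
is at least $1/(32C)$ on $[0,1]^{2G+1}$. Multiplying it by a suitable power of two gives an explicit polynomial that is at least $1$ on the cube. Theorem \ref{thm:cube} therefore derives $\widetilde P(\mathbf y,s_*)$ in polynomially many steps.

The parameter $t$ has played no role in the definition of $\widetilde P$. By \eqref{eq:soft}, we can choose $t\le\poly$ so that $\Pi(\mathbf y)\preceq1/(32C)$. Then
\[
P(\mathbf y,s_*)=\widetilde P(\mathbf y,s_*)+\Big(\frac1{32C}-\Pi(\mathbf y)\Big)
\]
is derived. Finally, $W(\mathbf y)$ is derived by repeated squaring, and \eqref{eq:identity} gives $f=P(\mathbf y,s_*)\,X(T)/W(\mathbf y)$.
\end{proof}

\section{The Converse Direction}\label{sec:converse}
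The proof below is Strassen's elimination of division \cite{Str73}. We only have to observe that positivity keeps its constants bounded.

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Fix a positive point $a$. Substitute $x_i=a_i(1+\xi_i)$ in the circuit, and divide each node by its value at $\xi=0$. Every node becomes a power series in $\xi$ with constant term $1$. Products and quotients keep their form, and each sum becomes a convex combination. For $k\ge1$, the homogeneous components satisfy
\begin{align*}
h=\lambda u+(1-\lambda)v:&\quad h_k=\lambda u_k+(1-\lambda)v_k,\\
h=uv:&\quad h_k=u_k+v_k+\textstyle\sum_{0<j<k}u_jv_{k-j},\\
h=u/v:&\quad h_k=u_k-v_k-\textstyle\sum_{0<j<k}v_jh_{k-j}.
\end{align*}
These recurrences form a bounded circuit of size $O(sd^2)$ for all components of degree at most $d$. By induction, component $k$ of the $i$-th node has formal degree at most $ki$.

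By Observation \ref{obs:lip}, the coefficients of $f(a(1+\xi))/f(a)$ have absolute sum $2^{O(s^2d^3)}$. Substituting $\xi_i=t_i-1$ multiplies this sum by at most $2^d$. The new coefficients are $c_\alpha a^\alpha/f(a)$, which proves the bound on $\kappa(f)$.

For the $n\times n$ permanent, take $a$ to be the all-ones matrix. The component of degree $n$ is $\per(\xi)/n!$. Since $n!$ has a small bounded circuit, (H) follows.
\end{proof}

\subsection{Discussion and Open Questions}
Theorem \ref{thm:main} is conditional, and (H) is expected to be false. Its role is to identify the lower bound problem for subtraction-free circuits with a lower bound problem for the permanent. Three questions remain.

The first concerns constants. Can (H) be replaced by $\VP=\VNP$ over $\RR$? We use bounded constants in the numerical estimates of Observation \ref{obs:lip}. By Proposition \ref{prop:converse}, a positive answer would show that large constants do not help in computing the permanent in polynomial size.

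The second concerns reductions. Our result is an implication between upper bounds, and its proof uses Boolean circuits for \#P inside exponential sums. Is there an unconditional subtraction-free circuit of polynomial size for the Hamiltonian cycle polynomial, if gates for permanents of non-negative matrices are allowed?

The third concerns the size of the permanent's own subtraction-free circuits. We apply (H) to matrices that are polynomially larger than the original circuit, so the argument gives no useful information at exponential sizes. Can division beat the monotone lower bound of Jerrum and Snir \cite{JS82} by an exponential factor?

{\small
\begin{thebibliography}{AGHT20}

\bibitem[AGHT20]{AGHT20}
Y.~Alekseev, D.~Grigoriev, E.~A. Hirsch, and I.~Tzameret.
Semi-algebraic proofs, IPS lower bounds and the $\tau$-conjecture: can a natural number be negative?
In {\em STOC}, 2020. arXiv:1911.06738.

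\bibitem[BCS97]{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
{\em Algebraic Complexity Theory}. Springer, 1997.

\bibitem[FGK16]{FGK16}
S.~Fomin, D.~Grigoriev, and G.~Koshevoy.
Subtraction-free complexity, cluster transformations, and spanning trees.
{\em Foundations of Computational Mathematics}, 16:1--31, 2016.

\bibitem[FK00]{FK00}
H.~Fournier and P.~Koiran.
Lower bounds are not easier over the reals: inside PH.
In {\em ICALP}, 2000.

\bibitem[FT87]{FT87}
A.~Frank and \'E.~Tardos.
An application of simultaneous Diophantine approximation in combinatorial optimization.
{\em Combinatorica}, 7:49--65, 1987.

\bibitem[GP18]{GP18}
J.~A. Grochow and T.~Pitassi.
Circuit complexity, proof complexity, and polynomial identity testing: the ideal proof system.
{\em Journal of the ACM}, 65(6), 2018.

\bibitem[Gro17]{Gro17}
J.~A. Grochow.
Monotone projection lower bounds from extended formulation lower bounds.
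{\em Theory of Computing}, 13, 2017.

\bibitem[GS78]{GS78}
J.~von zur Gathen and M.~Sieveking.
A bound on solutions of linear integer equalities and inequalities.
{\em Proceedings of the AMS}, 72:155--158, 1978.

\bibitem[Han85]{Han85}
D.~Handelman.
Positive polynomials and product type actions of compact groups.
{\em Memoirs of the AMS}, 320, 1985.

\bibitem[HKL25]{HKL25}
C.~Hertrich, S.~Kober, and G.~Loho.
Arithmetic circuits and neural networks for regular matroids.
arXiv:2511.02406, 2025.

\bibitem[Hru20]{Hru20}
P.~Hrube\v{s}.
On $\epsilon$-sensitive monotone computations.
{\em Computational Complexity}, 29, 2020.

\bibitem[HY21]{HY21}
P.~Hrube\v{s} and A.~Yehudayoff.
Shadows of Newton polytopes.
In {\em CCC}, LIPIcs 200, pages 9:1--9:23, 2021.

\bibitem[JS82]{JS82}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
{\em Journal of the ACM}, 29:874--897, 1982.

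\bibitem[Koi04]{Koi04}
P.~Koiran.
Valiant's model and the cost of computing integers.
{\em Computational Complexity}, 13:131--146, 2004.

\bibitem[LP25]{LP25}
A.~Laddha and M.~R. Pittu.
An algorithmic upper bound for permanents via a permanental Schur inequality.
arXiv preprint, September 2025.

\bibitem[Mey84]{Mey84}
F.~Meyer auf der Heide.
A polynomial linear search algorithm for the $n$-dimensional knapsack problem.
{\em Journal of the ACM}, 31:668--676, 1984.

\bibitem[PR01]{PR01}
V.~Powers and B.~Reznick.
A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra.
{\em Journal of Pure and Applied Algebra}, 164:221--229, 2001.

\bibitem[Str73]{Str73}
V.~Strassen.
Vermeidung von Divisionen.
{\em Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem[Val79a]{Val79a}
L.~G. Valiant.
Completeness classes in algebra.
In {\em STOC}, pages 249--261, 1979.

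\bibitem[Val79b]{Val79b}
L.~G. Valiant.
The complexity of computing the permanent.
{\em Theoretical Computer Science}, 8:189--201, 1979.

\bibitem[Val80]{Val80}
L.~G. Valiant.
Negation can be exponentially powerful.
{\em Theoretical Computer Science}, 12:303--314, 1980.

\bibitem[VEF26]{VEF26}
Virtual extended formulations from efficient optimization.
arXiv:2612.21167, 2026.

\end{thebibliography}
}
\end{document}
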